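\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Lrg}{\mathsf{Large}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Nxt}{\mathsf{Next}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nesting is the Only Obstacle to Optimal Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A voting scheme trains consistent classifiers on prescribed subsets of a sample and returns their weighted majority. We determine the worst-case expected error of every such scheme in the realizable PAC setting, up to an arbitrarily small margin in the voting threshold and constants depending only on that margin. The error is of order $d/N$, where $d$ is the VC dimension and $N$ is an effective sample size computed from the pairwise differences of the training sets. With probability $1-\delta$ it is at most of order $(d+\log(1/\delta))/N$. The optimality of Hanneke's learner, of bagging and of majority-of-three are special cases. Simon's nested scheme turns out to be optimal with $\Theta(\log^*(n/d))$ voters, and this number is necessary. For schemes built from a fixed number of blocks, we also find the rate of every individual VC class.
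\end{abstract}

\section{Introduction}

In realizable PAC learning with $n$ examples and VC dimension $d$, the best error attainable with confidence $1-\delta$ is of order $(d+\log(1/\delta))/n$ \cite{EHKV89,Han16a}. A single consistent classifier can miss this rate by a factor $\log(n/d)$ \cite{BEHW89,AO07}. The standard remedy is to train consistent classifiers on several subsets of the sample and let them vote.

Which subsets should be used? So far this question has been answered one scheme at a time. Simon \cite{Sim15} reduced the logarithm to an iterated logarithm, Hanneke \cite{Han16a} removed it with a recursive family of subsets, and Larsen \cite{Lar23} removed it with bootstrap samples. Aden-Ali, H{\o}gsgaard, Larsen, and Zhivotovskiy \cite{AHLZ24} showed that three disjoint blocks are optimal in expectation, whereas three nested samples can lose a factor $\log\log(n/d)$. Rawal and Zhivotovskiy \cite{RZ26} then proved the optimal high probability bound for three disjoint blocks. Other recent work treats particular subsampling schemes in robust and agnostic learning \cite{HS26}, and gives lower bounds for voting when the data are corrupted \cite{LPS26}.

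Here we answer the question for all schemes at once, with any number of voters, any weights and any pattern of overlaps. We attach to a scheme an effective sample size and prove matching upper and lower bounds in terms of it. It can be much smaller than $n$ only if the training sets of a majority of the voters are approximately nested, and it measures how much such nesting costs. One consequence is that, for a bounded number of equally weighted voters, optimality in expectation always implies optimality with high probability. The corresponding implication is false for one-inclusion graph algorithms \cite{ACSZ23}.

\section{Main results}

Let $\F\subseteq\{0,1\}^{\X}$ have VC dimension at most $d$, where $1\le d\le n$. The sample $S=(X_1,\ldots,X_n)\sim P^n$ is labeled by a target $f^\star\in\F$, and $\err_P(f)=P\{x:f(x)\ne f^\star(x)\}$. For $I\subseteq[n]$ put $S_I=(X_i)_{i\in I}$. All sets and maps are assumed measurable. The letters $c,C$ denote positive universal constants, and $\log_+=\max\{\log,0\}$.

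A \emph{voting scheme} consists of a finite set $V$ of voters, a probability measure $\nu$ on $V$, and an index set $I_v\subseteq[n]$ for each voter. Voter $v$ applies its own deterministic selector to the labeled sample $S_{I_v}$ and obtains a classifier $\widehat f_v\in\F$ consistent with that sample. The output $\widehat f$ is the $\nu$-weighted majority of the $\widehat f_v$, with ties broken arbitrarily. The upper bounds below extend to randomized schemes and selectors by conditioning on their randomness. We write $R$ for the supremum of $\E\err_P(\widehat f)$ over all classes of VC dimension at most $d$, distributions, targets and selectors.

Add a dummy voter $o\notin V$ with $I_o=\emptyset$, and put $u_o=d$. For a nonempty coalition $J\subseteq V$, call the scales $(u_v)_{v\in J}\in[d,\infty)^J$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
|I_w\setminus I_v|\le u_w\left(1+\log_+\frac{u_w}{u_v}\right)
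\qquad\text{for all } w\in J,\ v\in J\cup\{o\}.
\end{equation}
The \emph{effective sample sizes} of the coalition and of the scheme are
\[
N(J)=\min_{u\text{ admissible}}\ \max_{v\in J}u_v,
\qquad
N_\theta=\min\{N(J):\nu(J)\ge\theta\},\quad 0<\theta\le1 .
\]
They depend only on $d$, the weights and the numbers $|I_w\setminus I_v|$. Since $u\equiv n$ is admissible, they lie in $[d,n]$. If $u_w\le u_v$, then \eqref{eq:admissible} says that $I_w$ is contained in $I_v$ up to $u_w$ indices. Thus $J$ is nested up to $N(J)$ indices, and
\begin{equation}\label{eq:pair}
N(J)\ge\min\{|I_v\setminus I_w|,\ |I_w\setminus I_v|\}\qquad\text{for all }v,w\in J.
\end{equation}

\begin{theorem}\label{thm:main}
Consider any voting scheme and any $\gamma\in(0,1/2)$. For every class of VC dimension at most $d$, every distribution, target and choice of selectors, and every $\delta\in(0,1)$,
\[
\Prb\left(\err_P(\widehat f)\le\frac{C}{\gamma^6}\cdot\frac{d+\log(1/\delta)}{N_{1/2-\gamma}}\right)\ge1-\delta .
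\]
Moreover,
\[
c\gamma\,\frac{d}{N_{1/2+\gamma}}\ \le\ R\ \le\ \frac{C}{\gamma^6}\cdot\frac{d}{N_{1/2-\gamma}} .
\]
The lower bound assumes $d\ge2$. It holds already for unions of $\lfloor d/2\rfloor$ intervals under the uniform distribution on $[0,1]$.
\end{theorem}

So, for any fixed $\gamma$, a family of schemes is optimal if $N_{1/2-\gamma}=\Omega(n)$, and only if $N_{1/2+\gamma}=\Omega(n)$. The constants do not depend on the number of voters. We have not optimized the powers of $\gamma$, and for suboptimal schemes we do not claim that the term $\log(1/\delta)/N_{1/2-\gamma}$ is sharp.

The known optimality results follow from \eqref{eq:pair} with $\gamma=1/10$. For three disjoint blocks, $N_{2/5}\ge n/3$. Hanneke's voters form three equal groups, each of which omits a different one of three blocks of size $\lfloor n/4\rfloor$ and uses the other two. Hence $N_{2/5}\ge\lfloor n/4\rfloor$. For $K\ge3$ bootstrap samples of size $n$, the bounded differences inequality gives $N_{2/5}\ge cn$ except with probability $K^2e^{-cn}$.

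The next corollary uses both sides of the theorem. Write $\log^{(k)}$ for the $k$ times iterated logarithm, and $\log^*z$ for the least $k$ with $\log^{(k)}z\le1$.

\begin{corollary}\label{cor:examples}
Let $d\ge2$ and consider $K$ equally weighted voters. In (ii) and (iii), assume that $K$ divides $n$.
\begin{enumerate}
\item[(i)] If $K$ is odd, then $cK^{-1}d/N_{1/2}\le R\le CK^6d/N_{1/2}$ for arbitrary index sets. With probability at least $1-\delta$, the error is at most $CK^7\bigl(1+\log(1/\delta)/d\bigr)R$.
\item[(ii)] (Nested samples.) Let $I_v=\{1,\ldots,vn/K\}$. For fixed $K=2k-1$ and $n/d\to\infty$, the risk $R$ is of order $(d/n)\log^{(k)}(n/d)$. If $K\le\frac13\log^*(n/d)$, then $nR/d\to\infty$ as $n/d\to\infty$. If $K\ge8\log^*(n/d)$, then the error is at most $C(d+\log(1/\delta))/n$ with probability at least $1-\delta$.
\item[(iii)] (Cross-validation committees.) If $K\ge3$ and voter $v$ omits the $v$-th of $K$ equal folds, then $R$ is of order $(d/n)\min\{K,\log(en/d)\}$, with universal constants.
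\end{enumerate}
\end{corollary}

For simple schemes we can also remove the supremum over classes. In a \emph{block scheme}, the sample is cut into $B$ equal blocks, and each of an odd number of equally weighted voters uses a fixed nonempty set of blocks. A \emph{chain} is a coalition whose index sets are totally ordered by inclusion. The \emph{depth} of the scheme is the least number of distinct index sets in a chain containing a majority of the voters. It is infinite if no such chain exists.

A \emph{$k$-fold star of size $s$} in $\F$ consists of a target $f^\star\in\F$, points $x_\sigma$ indexed by the words $\sigma\in[s]^k$, and classifiers $f_\tau\in\F$ indexed by the nonempty words of length at most $k$, such that
\[
f_\tau(x_\sigma)\ne f^\star(x_\sigma)\quad\Longleftrightarrow\quad\tau\text{ is a prefix of }\sigma .
\]

\begin{theorem}\label{thm:class}
Fix a block scheme of depth $k$ and a class $\F$ of finite VC dimension with $|\F|\ge3$. As $n\to\infty$, the supremum of $\E\err_P(\widehat f)$ over distributions, targets and selectors is of order $(\log^{(k)}n)/n$ if $k<\infty$ and $\F$ has $k$-fold stars of every size. Otherwise it is of order $1/n$. The constants depend on the class and the scheme.
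\end{theorem}

For a single voter, this is Hanneke's dichotomy \cite{Han16b} in terms of the star number of \cite{HY15}. Intervals have $k$-fold stars of every size for every $k$. The sets with at most $d$ elements have no $2$-fold star of size above $2d$, so three nested samples already learn them at rate $1/n$.

\medskip

The upper bound in Theorem~\ref{thm:main} rests on an overlap inequality for partially shared samples. Let $A_v=\{x:\widehat f_v(x)\ne f^\star(x)\}$ for $v\in V$, and put $A_o=\X$. Fix an integer $q\ge1$ and put $\kappa=d+q$. A random set $G=G(S)\subseteq\X$ is \emph{supported on} $U\subseteq[n]$ if it is a function of $S_U$. For $T\subseteq[n]$, let $S^T$ be obtained from $S$ by independently resampling the coordinates outside $T$, and define
\[
\|G\|_T=\bigl\|P\bigl(G(S)\cap G(S^T)\bigr)\bigr\|_{L_q},
\qquad
\|G\|=\|G\|_{[n]}=\|P(G)\|_{L_q}.
\]
Informally, $\|G\|_T$ measures the part of $G$ that can be located from $S_T$.

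\begin{proposition}[Overlaps with partially shared samples]\label{prop:overlap}
The quantity $\|G\|_T$ is nondecreasing in $G$ and in $T$, and $\|G_1\cup\dots\cup G_M\|_T\le M^2\max_j\|G_j\|_T$. For all $v,w\in V$ and $T\subseteq[n]$,
\begin{equation}\label{eq:base}
\|A_w\|_T\le\frac{131\kappa}{|I_w\setminus T|},
\qquad
\|A_v\cap A_w\|\le\frac{131\kappa}{\min\{|I_v\setminus I_w|,|I_w\setminus I_v|\}} .
\end{equation}
If $G$ is supported on $U$, $0<b\le|I_w\setminus U|$, and $\|G\|_{T\cap I_w}\le t$, then
\begin{equation}\label{eq:step}
\|A_w\cap G\|_T\le\frac{131\kappa}{b}\log\left(e+\frac{bt}{\kappa}\right).
\end{equation}
\end{proposition}

Up to the constant, \eqref{eq:base} is the two block estimate of \cite{RZ26} applied conditionally. The new part is \eqref{eq:step}. Simon's overlap estimate \cite{Sim15} has the same shape, with the full mass of $G$ inside the logarithm. In \eqref{eq:step} only the part of $G$ that voter $w$ can locate is counted, and the conclusion has a form that can be iterated.

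\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} assuming Proposition~\ref{prop:overlap}]
Put $N=N_{1/2-\gamma}$ and $m_v=|I_v|$. We show that
\begin{equation}\label{eq:goal}
\|\err_P(\widehat f)\|_{L_q}\le C\gamma^{-6}\kappa/N .
\end{equation}
The bound on $R$ is the case $q=1$. The tail bound follows from Markov's inequality with $q=\lceil\log(1/\delta)\rceil$.

A union bound over coalitions would be too expensive. Instead we sample voters from $\nu$, as in the margin analysis of \cite{SFBL98}, and arrange them in a tree. The tree defines a set $\mathcal G$ of small mass. We then show that each misclassified point is likely to belong to $\mathcal G$, since otherwise most of the voters that err on it would have admissible scales below $N$.

\medskip\noindent\emph{Step 1: the tree.}
For $i\ge1$ let $M_i=4^i\lceil10^6/\gamma\rceil$. Let $V_i$ and $V_i'$ each consist of $M_i$ draws from $\nu$, and let $\zeta_i$ be uniform on $\{1,\ldots,M_i\}$. All these choices are independent of each other and of $S$. They are held fixed in Steps 1 and 2.

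Each node $\sigma$ has a voter $w_\sigma$, a radius $r_\sigma>0$ and a pool, which is a subset of $V$. There is one node of depth one for each voter in $V_1\cup\{o\}$, with radius $N/(8M_1)$ and pool $V$. Consider a node $\sigma$ of depth $i$, and write $w=w_\sigma$, $r=r_\sigma$. We partition its pool into five sets. The set $\Lrg_\sigma$ contains the voters with $m_v>m_w$. The set $\Out_\sigma$ contains those with $m_v\le m_w$ and $|I_v\setminus I_w|>r$. Every remaining voter satisfies $|I_v\setminus I_w|\le r$, and is placed in
\[
\begin{array}{ll}
\Near_\sigma&\text{if }0\le m_w-m_v\le\zeta_ir,\\
\Gap_\sigma&\text{if }\zeta_ir<m_w-m_v\le(\zeta_i+1)r,\\
\Nxt_\sigma&\text{if }m_w-m_v>(\zeta_i+1)r.
\end{array}
\]
Call $\sigma$ \emph{exhausted} if $r<d$. The node is a leaf if it is exhausted or $m_w\le(\zeta_i+1)r$. Otherwise it has one child $\tau$ for each $w_\tau\in(V_{i+1}\cap\Nxt_\sigma)\cup\{o\}$. This child has pool $\Nxt_\sigma$ and radius
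\begin{equation}\label{eq:radius}
r_\tau=rM_i^{-y},\qquad\text{where } y=\frac{m_w-m_{w_\tau}}{r}>\zeta_i+1\ge2 .
\end{equation}
The tree is finite, since the sizes $m_w$ decrease along each branch. A node with voter $o$ is a leaf and has $\Out_\sigma=\emptyset$.

We define random sets from the leaves upward, with $\tau$ ranging over the children of $\sigma$. For $T\subseteq[n]$, let
\[
H_\sigma^T=
\begin{cases}
A_w&\text{if }|I_w\setminus T|>r,\\
\bigcup_\tau(A_w\cap H_\tau^T)&\text{otherwise.}
\end{cases}
\]
Let $G_\sigma=\X$ if $\sigma$ is exhausted, and otherwise let
\begin{equation}\label{eq:G}
G_\sigma=\bigcup_\tau\Biggl[(A_w\cap G_\tau)
\ \cup\!\!\bigcup_{v\in V_i'\cap\Near_\sigma}\!\!(A_v\cap H_\tau^{I_v})
\ \cup\!\!\bigcup_{v\in V_{i+1}'\cap\Out_\tau}\!\!(A_w\cap A_{w_\tau}\cap A_v)\Biggr].
\end{equation}
Finally, put
\[
\mathcal G=\bigcup_{\sigma\text{ of depth one}}\Biggl[G_\sigma\ \cup\!\!\bigcup_{v\in V_1'\cap\Out_\sigma}\!\!(A_{w_\sigma}\cap A_v)\Biggr].
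\]

\medskip\noindent\emph{Step 2: the set $\mathcal G$ is small.}
We first check that a subtree uses few indices beyond those of its top voter. Define $U_\sigma$ as the union of $I_w$, the sets $U_\tau$ of the children, and the sets $I_v$ with $v\in V_i'\cap\Near_\sigma$ or $v\in V_{i+1}'\cap\Nxt_\sigma$. Since $\Out_\tau\subseteq\Nxt_\sigma$, the sets $G_\sigma$ and $H_\sigma^T$ are supported on $U_\sigma$. We claim that $|U_\sigma\setminus I_w|\le12M_ir$. If this holds for a child $\tau$, then \eqref{eq:radius} gives
\begin{equation}\label{eq:support}
|U_\tau\setminus I_{w_\tau}|\le12M_{i+1}r/M_i^2\le r/2 .
\end{equation}
Hence $|U_\sigma\setminus I_w|\le(M_{i+1}+1)(r+r/2)+(M_i+M_{i+1})r\le12M_ir$, and the claim follows by induction from the leaves.

Put $t_\sigma=M_i^4\kappa/r$. Let $\tau$ be a child of $\sigma$, let $v\in\{w\}\cup\Near_\sigma$, and let $G$ be supported on a set $U$ with $|U\setminus I_{w_\tau}|\le r/2$. Then
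\begin{equation}\label{eq:contract}
\|G\|_{T\cap I_v}\le t_\tau\quad\Longrightarrow\quad\|A_v\cap G\|_T\le\frac{t_\sigma}{30M_i^2}.
\end{equation}
Indeed, with $y$ as in \eqref{eq:radius},
\[
|I_v\setminus U|\ge m_v-m_{w_\tau}-\frac r2\ge\left(y-\zeta_i-\frac12\right)r\ge\frac{yr}{2(\zeta_i+1)}\ge\frac{yr}{4M_i}=:b .
\]
Also $e+bt_\tau/\kappa=e+64yM_i^{y+3}\le M_i^{4y}$. Thus \eqref{eq:step} bounds $\|A_v\cap G\|_T$ by $2096M_i(\log M_i)\kappa/r$. This is at most $M_i^2\kappa/(30r)$ because $M_i\ge10^6$, which proves \eqref{eq:contract}.

We now show, again by induction from the leaves, that
\begin{equation}\label{eq:induction}
\|H_\sigma^T\|_T\le t_\sigma\ \text{ for every }T,\qquad\|G_\sigma\|\le t_\sigma .
\end{equation}
If $|I_w\setminus T|>r$, the first bound follows from \eqref{eq:base}. Otherwise $H_\sigma^T$ is a union of at most $5M_i$ sets $A_w\cap H_\tau^T$. By \eqref{eq:support} and $\|H_\tau^T\|_{T\cap I_w}\le\|H_\tau^T\|_T\le t_\tau$, the bound \eqref{eq:contract} applies to each of them. Taking the union costs a factor of at most $25M_i^2$.

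The second bound is trivial for an exhausted node, where $t_\sigma\ge1$. Otherwise \eqref{eq:G} is a union of at most $30M_i^2$ sets. By the triangle inequality in $L_q$, it suffices to bound $\|\cdot\|$ by $t_\sigma/(30M_i^2)$ on each of them. For sets of the first two kinds, this is \eqref{eq:contract} with $T=[n]$ and the induction hypothesis. For the third kind, put $a=|I_v\setminus I_{w_\tau}|>r_\tau$. Since $m_v\le m_{w_\tau}$, we also have $|I_{w_\tau}\setminus I_v|\ge a$, so \eqref{eq:base} gives
\[
\|A_{w_\tau}\cap A_v\|\le131\kappa/a\le t_\tau .
\]
If $a>r/2$, the middle expression is already at most $t_\sigma/(30M_i^2)$. If $a\le r/2$, we apply \eqref{eq:contract} to the voter $w$ and the set $A_{w_\tau}\cap A_v$, which is supported on $I_{w_\tau}\cup I_v$. This proves \eqref{eq:induction}. Using \eqref{eq:base} once more at depth one, we obtain
\begin{equation}\label{eq:small}
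\|\mathcal G\|\le(M_1+1)(M_1^4+131M_1)\frac{8M_1\kappa}{N}\le\frac{16M_1^6\kappa}{N}.
\end{equation}

\medskip\noindent\emph{Step 3: the set $\mathcal G$ catches the errors.}
Fix $S$ and a point $x$ misclassified by $\widehat f$. The coalition $J=\{v\in V:x\in A_v\}$ has $\nu(J)\ge1/2$. We show that $x\in\mathcal G$ with probability at least $1/2$ over the choices made in Step 1.

Follow a branch $\sigma_1,\ldots,\sigma_k$ from depth one to a leaf. At each step, among the available nodes whose voter lies in $J\cup\{o\}$, choose one with the largest index set, breaking ties in a fixed order. We abbreviate $w_{\sigma_i},r_{\sigma_i},\Near_{\sigma_i}$ to $w_i,r_i,\Near_i$, and so on. The branch does not depend on the sets $V_i'$. Since $x\in A_{w_i}$ for every $i$, membership of $x$ in any $G_{\sigma_i}$ implies $x\in\mathcal G$. In particular, $x\in\mathcal G$ if $\sigma_k$ is exhausted.

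Suppose that $\sigma_k$ is not exhausted. Then every $r_i\ge d$, and $m_{w_k}\le(\zeta_k+1)r_k$, so that $\Nxt_k=\emptyset$. The sets $\Lrg_i,\Out_i,\Near_i,\Gap_i$ with $i\le k$ therefore partition $V$. Call $v\in J$ a \emph{witness at depth $i$} if
\[
v\in\Out_i,\qquad\text{or}\qquad v\in\Near_i\ \text{ and }\ |I_{w_j}\setminus I_v|>r_j\ \text{ for some }i<j\le k .
\]
If $V_i'$ contains such a witness, then $x\in\mathcal G$. In the first case, this follows from the third term of \eqref{eq:G} at $\sigma_{i-1}$, or from the definition of $\mathcal G$ when $i=1$. In the second case $x\in H_{\sigma_j}^{I_v}$, hence $x\in H_{\sigma_{i+1}}^{I_v}$, and hence $x\in G_{\sigma_i}$.

Let $J'$ consist of the members of $J\cap\bigcup_i\Near_i$ that are not witnesses. Give the scale $u_i=4M_ir_i\ge d$ to the voters of $J'\cap\Near_i$. We check that these scales are admissible. By \eqref{eq:radius}, we have $\log(u_i/u_{i+1})=y\log M_i-\log4\ge y$, where $y=(m_{w_i}-m_{w_{i+1}})/r_i$. So the scales and the radii decrease along the branch, and summing gives
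\[
m_{w_i}-m_{w_j}\le u_i\log(u_i/u_j)\qquad\text{for }i\le j .
\]
Let $w\in J'\cap\Near_i$ and $v\in J'\cap\Near_j$. If $i=j$, then
\[
|I_v\setminus I_w|\le|I_v\setminus I_{w_i}|+(m_{w_i}-m_w)+|I_w\setminus I_{w_i}|\le(\zeta_i+2)r_i\le u_i .
\]
If $i<j$, then, because $w$ is not a witness,
\begin{align*}
|I_v\setminus I_w|&\le|I_v\setminus I_{w_j}|+|I_{w_j}\setminus I_w|\le2r_j\le u_j,\\
|I_w\setminus I_v|&=m_w-m_v+|I_v\setminus I_w|\le m_{w_i}-m_{w_j}+(\zeta_j+2)r_j\le u_i\bigl(1+\log(u_i/u_j)\bigr).
\end{align*}
Finally, $|I_w|\le(m_{w_i}-m_{w_k})+(\zeta_k+1)r_k\le u_i(1+\log(u_i/d))$. This verifies \eqref{eq:admissible}. Every scale is at most $u_1=N/2$, so the definition of $N$ forces $\nu(J')<1/2-\gamma$. Consequently,
\begin{equation}\label{eq:lost}
\sum_{i\le k}\nu\bigl(J\cap(\Lrg_i\cup\Gap_i)\bigr)+\sum_{i\le k}\nu(\text{witnesses at depth }i)>\gamma .
\end{equation}

The first sum is defined whether or not the leaf is exhausted, and it is usually small. Given the choices at smaller depths, a new draw from $\nu$ lies in $J\cap\Lrg_i$ only if it lies in $J$ and in the pool, and is strictly larger than every such member of $V_i$. By symmetry this has probability at most $1/(M_i+1)$. Given also $V_i$, the $M_i$ values of $\zeta_i$ produce disjoint sets $\Gap_i$. The first sum therefore has expectation at most $\sum_i2/M_i\le\gamma/8$, and it is at most $\gamma/2$ with probability at least $3/4$.

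On this event, either the leaf is exhausted or, by \eqref{eq:lost}, the witnesses at some depth $i$ have weight above $\gamma2^{-i-1}$. The independent sample $V_i'$ misses them with probability at most $\exp(-M_i\gamma2^{-i-1})\le1/4$. Thus $x\in\mathcal G$ with probability at least $1/2$.

By Fubini, $\err_P(\widehat f)\le2\,\E[P(\mathcal G)\mid S]$. Jensen's inequality and \eqref{eq:small} now give \eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition \ref{prop:overlap}}

As in \cite{AHLZ24,RZ26}, we express overlaps through independent test points. Let $Z=(Z_1,\ldots,Z_q)\sim P^q$ be independent of everything else, and put
\[
p_{G,T}=\Prb(Z_1,\ldots,Z_q\in G\mid Z,S_T).
\]
By Fubini and conditional independence,
\begin{equation}\label{eq:fubini}
\E P\bigl(G(S)\cap G'(S^T)\bigr)^q=\E\,p_{G,T}\,p_{G',T},
\qquad\text{and so}\qquad
\|G\|_T^q=\E\,p_{G,T}^2 .
\end{equation}
The analysis in \cite{RZ26} bounds the second moment of this inclusion probability. We need its moment of order $1+\eta$ with the sharp dependence $1/\eta$, since any higher power of $1/\eta$ would become a power of the logarithm in \eqref{eq:step}. The following lemma gives this dependence for one test point.

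\begin{lemma}[Fractional moments of conditional inclusion probabilities]\label{lem:fractional}
Let $\C$ be a class of sets of VC dimension at most $d$, and let $Y_1,\ldots,Y_b\sim P$ be independent. On the same probability space, let $A\in\C$ be a random set containing none of the $Y_i$, and let $\mathcal E$ be an event of probability $p>0$. Put $\alpha(x)=\Prb(x\in A\mid\mathcal E)$. Then, for every $\eta\in(0,1]$,
\[
\int\alpha^{1+\eta}\,\mathrm dP\le\frac6b\left(\frac{4d}{\eta}+\log\frac1p\right).
\]
\end{lemma}

\begin{proof}
We start from the double sample argument of \cite{VC71}. Fix a deterministic set $G$ and an independent copy $Y_1',\ldots,Y_b'$ of the sample. For every set $D$,
\[
2^{bP(D\cap G)}\le(1+P(D\cap G))^b=\E\,2^{\#\{i:\,Y_i'\in D\cap G\}} .
\]
Consider the subsets of the $2b$ sample positions cut out by the sets $D\cap G$, $D\in\C$. If each pair $Y_i,Y_i'$ is swapped independently with probability $1/2$, a given subset of size $j$ lands entirely in the primed sample with probability at most $2^{-j}$. Hence $\E2^{bP(A\cap G)}$ is at most the expected number of these subsets. The number $L$ of positions falling in $G$ is $\operatorname{Bin}(2b,P(G))$, so Sauer's lemma gives
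\[
\E2^{bP(A\cap G)}\le\sum_{j=0}^d\E\binom Lj\le\sum_{j=0}^d\frac{(2bP(G))^j}{j!}\le e^d\left(1+\frac{2bP(G)}d\right)^d .
\]
Conditioning on $\mathcal E$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:local}
(b\log2)\int_G\alpha\,\mathrm dP\le\log\frac1p+d+d\log\left(1+\frac{2bP(G)}d\right).
\end{equation}

Let $\mu=\int\alpha^{1+\eta}\,\mathrm dP$ and $G_s=\{\alpha^\eta>s\}$ for $s\in(0,1)$. Then $\mu=\int_0^1\int_{G_s}\alpha\,\mathrm dP\,\mathrm ds$, and Markov's inequality gives $P(G_s)\le\mu s^{-1-1/\eta}$. Integrating \eqref{eq:local} over $s$ yields
\[
b\mu\log2\le\log\frac1p+d+d\log\left(1+\frac{2b\mu}d\right)+d\left(1+\frac1\eta\right)
\le\log\frac1p+\frac{4d}\eta+\frac{b\mu}2,
\]
where we used $\log(1+2z)\le1+z/2$. Since $\log2-1/2>1/6$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Monotonicity in $G$ is clear. Monotonicity in $T$ follows from \eqref{eq:fubini} and Jensen's inequality. The overlap of two copies of $G_1\cup\dots\cup G_M$ is at most the sum of the $M^2$ terms $P(G_i(S)\cap G_j(S^T))$. By \eqref{eq:fubini} and the Cauchy--Schwarz inequality, each term has $L_q$ norm at most $(\|G_i\|_T\|G_j\|_T)^{1/2}$. This gives the bound for unions.

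Next we show that, for $W\subseteq[n]$, $0<b\le|I_w\setminus W|$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:fractional}
\E\,p_{A_w,W}^{1+\eta}\le\left(\frac{48\kappa}{\eta b}\right)^q .
\end{equation}
We reveal the test points one at a time, as in \cite{RZ26}, but let the exponent vary. Fix $S_W$. For $0\le k\le q$, put $p_k=\Prb(z_1,\ldots,z_k\in A_w\mid S_W)$ and $e_k=1+\eta(q+k)/(2q)$. The error sets of the members of $\F$ form a class of VC dimension at most $d$, and $A_w$ avoids the points indexed by $I_w\setminus W$. If $p_{k-1}>0$, apply Lemma~\ref{lem:fractional} with $\eta/2$ to the event $\{z_1,\ldots,z_{k-1}\in A_w\}$. Since $p_k=p_{k-1}\alpha(z_k)$ and $e_k\ge1+\eta/2$,
\[
\int p_k^{e_k}\,\mathrm dP(z_k)
\le p_{k-1}^{e_k}\,\frac6b\left(\frac{8d}\eta+\log\frac1{p_{k-1}}\right)
\le\frac{48\kappa}{\eta b}\,p_{k-1}^{e_{k-1}} .
\]
The last step uses $p^{\eta/(2q)}\log(1/p)\le q/\eta$. If $p_{k-1}=0$, the integral vanishes. Iterating from $e_q=1+\eta$ down to $p_0=1$ proves \eqref{eq:fractional}.

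The first bound in \eqref{eq:base} is the case $\eta=1$, $W=T$. For the second, take $W=I_v\cap I_w$. The sets $A_v$ and $A_w$ are independent given $S_W$, so $\|A_v\cap A_w\|^q=\E\,p_{A_v,W}\,p_{A_w,W}$, and the Cauchy--Schwarz inequality applies.

To prove \eqref{eq:step}, take $W=I_w\cap T\cap U$. The sets $A_w(S)$ and $G(S^T)$ are independent given $S_W$. We drop $G$ from the first copy of $A_w\cap G$ and $A_w$ from the second. H\"older's inequality then gives
\[
\|A_w\cap G\|_T^q\le\E P\bigl(A_w(S)\cap G(S^T)\bigr)^q=\E\,p_{A_w,W}\,p_{G,W}
\le\left(\E\,p_{A_w,W}^{1+\eta}\right)^{\frac1{1+\eta}}\left(\E\,p_{G,W}^{1+1/\eta}\right)^{\frac\eta{1+\eta}} .
\]
Since $1+1/\eta\ge2$ and $W\subseteq T\cap I_w$, the last expectation is at most $\|G\|_W^q\le t^q$. Put $a=48\kappa/(\eta b)$. By \eqref{eq:fractional}, we obtain $\|A_w\cap G\|_T\le a(t/a)^{\eta/(1+\eta)}$. Choose $\eta=1/\log(e+bt/\kappa)$. Then $t/a\le e^{1/\eta}$, so the bound is at most $ea$. This proves \eqref{eq:step}, because $48e\le131$.
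\end{proof}

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{sec:lower}

The voters of a coalition will err on a decreasing sequence of intervals, as in the lower bound for three nested samples in \cite{AHLZ24}. Here their samples are only approximately nested, so a voter cannot recompute the choices of the others. They still tend to agree if each picks the leftmost interval that it sees as empty. This is the principle of min-wise hashing \cite{Bro97}.

Put $N=N_{1/2+\gamma}$. Fix a coalition $J$ with $\nu(J)\ge1/2+\gamma$ and admissible scales $u_v\le N$. Let $P$ be uniform on $[0,1]$, let $f^\star=0$, and let $\F$ consist of the indicators of unions of at most $h=\lfloor d/2\rfloor$ intervals. This class has VC dimension $2h\le d$. Voters outside $J$ output $f^\star$.

Give each $v\in J\cup\{o\}$ the level $\ell(v)=\lfloor\log_4(N/u_v)\rfloor\ge0$. By \eqref{eq:admissible},
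\begin{equation}\label{eq:levels}
|I_w\setminus I_v|\le3N4^{-\ell(w)}\bigl(1+(\ell(v)-\ell(w))_+\bigr).
\end{equation}
Let $\ell_1>\dots>\ell_k$ be the levels occurring in $J$, and choose a voter $w_j\in J$ of level $\ell_j$. Put $w_0=o$ and $\ell_0=\ell(o)\ge\ell_1$. The sets $D_j=I_{w_j}\setminus\bigcup_{i<j}I_{w_i}$ are disjoint.

Let $\xi\le1/20$ be a positive parameter, and put $\xi_j=\xi2^{-\ell_j}$, so that $\sum_{j=1}^k\xi_j\le2\xi$. Fix $h$ disjoint root intervals of length $\xi2^{\ell_0}/N\le\xi/d$. Their dyadic subintervals of length $\xi2^\ell/N$ are the \emph{cells of level $\ell$}.

In each root $Q_0$, define reference cells $Q_1\supseteq\dots\supseteq Q_k$ as follows. The cell $Q_j$ is the leftmost cell of level $\ell_j$ in $Q_{j-1}$ that contains no sample point indexed by $D_j$. If there is no such cell, the construction stops. A voter $v\in J$ of level $\ell_i$ performs the first $i$ steps of the same construction, using $D_j\cap I_v$ in place of $D_j$. It keeps the resulting cell if that cell exists and contains no point of $S_{I_v}$. Its classifier is the indicator of the cells kept in the $h$ roots. This classifier belongs to $\F$, depends only on $S_{I_v}$, and is consistent.

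Fix a root. We first bound the probability that the reference construction stops at step $j$. Put $\Delta=\ell_{j-1}-\ell_j$. There are $2^\Delta$ candidate cells, and they are independent of $S_{D_j}$. By \eqref{eq:levels}, applied to $w_j$ and $w_{j-1}$, the product of $|D_j|$ and the cell length is at most $3\xi_j(1+\Delta)$. Each candidate is therefore empty with probability at least $e^{-z}$, where $z=6\xi_j(1+\Delta)\le0.3(1+\Delta)$. Occupancy counts of disjoint cells are negatively associated \cite{DR98}, so the probability that all candidates are occupied is at most the product of the individual probabilities. This product is at most
\[
(1-e^{-z})^{2^\Delta}\le6\xi_j(1+\Delta)\exp\left(-(2^\Delta-1)e^{-0.3(1+\Delta)}\right)\le C\xi_j .
\]
Thus $Q_k$ exists except with probability $C\xi$.

Now fix $v\in J$ of level $\ell_i$, and a step $j\le i$. Suppose that $v$ has found $Q_{j-1}$. If $Q_j$ exists, then $v$ also finds a cell at step $j$. This cell equals $Q_j$ unless it contains a point indexed by $D_j\setminus I_v$. These points are independent of the voter's choice, and by \eqref{eq:levels} there are at most $3N4^{-\ell_j}$ of them. So the first disagreement occurs at step $j$ with probability at most $3\xi_j$.

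The cell $Q_i$ is determined by the points indexed by $D_1\cup\dots\cup D_i\supseteq I_{w_i}$, and it avoids them. By \eqref{eq:levels}, $I_v$ has at most $3N4^{-\ell_i}$ further indices. One of the corresponding points lands in $Q_i$ with probability at most $3\xi_i$. Altogether, the probability that $Q_k$ exists but $v$ does not keep $Q_i$ is at most $9\xi$.

By Markov's inequality, except with probability $C\xi+9\xi/\gamma$, the cell $Q_k$ exists and the voters of $J$ that fail to keep their reference cell have weight less than $\gamma$. In that case, voters of total weight more than $1/2$ err on all of $Q_k$, whose length is at least $\xi/N$. Take $\xi=c\gamma$ with $c$ small enough that this has probability at least $1/2$. Summing over the roots gives $\E\err_P(\widehat f)\ge h\xi/(2N)$. Since $h\ge d/3$, the lower bound follows. \qed

\medskip

In general this construction gives different selectors to different voters. Suppose that $J$ is a chain in which equal index sets have equal scales, as in Corollary~\ref{cor:examples}(ii) and Theorem~\ref{thm:class}. Then a voter can infer its role from the size of its sample, so one common selector suffices.

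\section{Proofs of Corollary \ref{cor:examples} and Theorem \ref{thm:class}}

Both proofs use the effective sample size of a chain.

\begin{lemma}[Chains]\label{lem:chain}
Let the distinct index sets of $J$ be $I_1\subset\dots\subset I_k$, and put $I_0=\emptyset$. Suppose that $d\le g\le|I_j\setminus I_{j-1}|\le Bg$ for all $j\in[k]$. Define $y_0=g/d$, and define $y_j\ge1$ by $y_je^{y_j-1}=y_{j-1}$. Then $N(J)\ge g/y_k$. If $y_k\ge2$, then also $N(J)\le2Bg/y_k$.
\end{lemma}

\begin{proof}
The numbers $a_j=g/y_j$ are nondecreasing and satisfy $a_0=d$ and $g=a_j(1+\log(a_j/a_{j-1}))$. The right-hand side of \eqref{eq:admissible} is increasing in $u_w$ and nonincreasing in $u_v$. By induction, an admissible scale for a voter with index set $I_j$ is at least $a_j$.

If $y_k\ge2$, then $a_j\ge2a_{j-1}$ for all $j$. Hence, for $0\le i<j$,
\[
|I_j\setminus I_i|\le B\sum_{l=i+1}^ja_l\left(1+\log\frac{a_l}{a_{l-1}}\right)\le Ba_j\left(2+\log\frac{a_j}{a_i}\right).
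\]
So the scales $2Ba_j$ are admissible.
\end{proof}

For fixed $k$ and $g/d\to\infty$, we have $y_k=(1+o(1))\log^{(k)}(g/d)$.

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) For $\gamma=1/(4K)$ we have $N_{1/2-\gamma}=N_{1/2}=N_{1/2+\gamma}$. Apply Theorem~\ref{thm:main}.

(ii) Put $g=n/K$. The statement for fixed $K$ follows from (i) and Lemma~\ref{lem:chain} with $B=K$. Next let $K\le\frac13\log^*(n/d)$. For large $n/d$ we have $y_0\ge\log(n/d)$ and $y_j\ge\frac12\log y_{j-1}\ge\log\log y_{j-1}$. Hence $y_K\ge\log^{(2K+1)}(n/d)\to\infty$. Lemma~\ref{lem:chain} with $B=1$ gives $N_{3/4}\le N(V)=o(n)$, and so $nR/d\to\infty$.

For the last statement, take a coalition of at least $K/4$ voters and admissible scales with maximum $N$. Suppose that two of its voters have $u_v\le u_w<g/3$. Then $|I_v\setminus I_w|<g$, so $I_v\subset I_w$ and $|I_w\setminus I_v|\ge g$. Now \eqref{eq:admissible} gives $g/u_v\ge\exp(g/u_w)$. Since $g/u_v\le n/d$, at most $\log^*(n/d)$ voters have scale below $g/3$.

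The voters with scales in $(N2^{-j-1},N2^{-j}]$ have sample sizes within $2N2^{-j}$ of each other. If $N2^{-j}\ge g/3$, there are at most $1+2N2^{-j}/g\le5N2^{-j}/g$ of them. Summing over $j\ge0$ gives
\[
K/4\le\log^*(n/d)+10NK/n .
\]
For $K\ge8\log^*(n/d)$ this yields $N_{1/4}\ge n/80$, and Theorem~\ref{thm:main} applies.

(iii) A coalition of weight at least $2/5$ has two voters, so $N_{2/5}\ge n/K$ by \eqref{eq:pair}. Taking $v=o$ in \eqref{eq:admissible} gives $N_{2/5}\ge2n/(3\log(en/d))$. Conversely, the constant scale $\max\{n/K,\,2n/\log(en/d)\}$ is admissible for all of $V$. Apply Theorem~\ref{thm:main} with $\gamma=1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Since $|\F|\ge3$, some two classifiers agree at one point and differ at another. Give the second point mass $1/n$ and the first the remaining mass. Take one of the two classifiers as the target, and let every voter choose the other whenever it is consistent. This gives the lower bound $c/n$ in all cases.

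Suppose that $k<\infty$ and that $\F$ has $k$-fold stars of every size. A coalition that is not a chain has $N(J)\ge n/B$ by \eqref{eq:pair}. Together with Lemma~\ref{lem:chain} for $g=n/B$, this shows that $N_{1/2}$ is of order $n/\log^{(k)}n$ for each fixed $d$. The upper bound follows from Theorem~\ref{thm:main} with $\gamma=1/(4|V|)$.

For the lower bound, run the construction of Section~\ref{sec:lower} with one root, on a majority chain with $k$ distinct index sets and the scales of Lemma~\ref{lem:chain}. At most $k$ levels occur. In a sufficiently large $k$-fold star, encode the cells of level $\ell_j$ by distinct words of length $j$, so that subcells correspond to extensions and one first letter remains unused. Put the mass of each smallest cell on a point $x_\sigma$ whose index extends its word. Put the remaining mass on a point whose index starts with the unused letter. A voter outputs $f_\tau$ if it keeps the cell encoded by $\tau$, and $f^\star$ if it keeps none. The analysis is unchanged and gives expected error of order at least $(\log^{(k)}n)/n$.

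It remains to prove the upper bound $O(1/n)$ in the other cases. The error of $\widehat f$ is at most the sum of $P(\bigcap_{v\in J}A_v)$ over the majority coalitions $J$. For those that are not chains, \eqref{eq:base} with $q=1$ bounds the expectation by $O(1/n)$. This settles the case $k=\infty$.

So assume that $k<\infty$ and that $\F$ has no $k$-fold star of some size $s$. Every majority chain contains voters $1,\ldots,k$ with $\emptyset=I_0\subset I_1\subset\dots\subset I_k$ and increments of size at least $n/B$. Put $Y=nP(A_1\cap\dots\cap A_k)$. We show that $\Prb(Y>y)\le y^{-2}$ for all $y$ above a constant depending only on $d,B,k,s$. This bounds $\E Y$ and completes the proof.

Suppose that $\mathcal E=\{Y>y\}$ has probability $p>y^{-2}$, and let $Q$ be the law of $S_{I_k}$ given $\mathcal E$. Draw the sample from $Q$, and then draw $Z$ from $P$ conditioned on $A_1\cap\dots\cap A_k$. For $1\le i\le j\le k$, put $\alpha_{ij}(x)=Q(x\in A_j\mid S_{I_{i-1}})$. Apply Lemma~\ref{lem:fractional} with $\eta=1$, conditionally on $S_{I_{i-1}}$, to the points indexed by $I_i\setminus I_{i-1}$. Since $\E_Q[1/\Prb(\mathcal E\mid S_{I_{i-1}})]\le1/p$, Jensen's inequality gives
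\begin{equation}\label{eq:star}
\E_Q\,\alpha_{ij}(Z)^2\le\frac ny\,\E_Q\int\alpha_{ij}^2\,\mathrm dP\le\frac{6B(4d+2\log y)}{y}.
\end{equation}

Now grow an $s$-ary tree of samples. A word $\tau$ of length $j$ receives a sample indexed by $I_j$, obtained by extending the sample of its parent according to $Q(\,\cdot\mid S_{I_{j-1}})$. The extensions are conditionally independent. Let $f_\tau$ be the output of voter $j$ on this sample. For each word $\sigma$ of length $k$, draw $x_\sigma$ from its sample in the same way as $Z$.

If $\tau$ is a prefix of $\sigma$, then $f_\tau$ errs at $x_\sigma$. Otherwise the words first differ at some position $i\le j=|\tau|$. Given the sample of their common prefix, $f_\tau$ and $x_\sigma$ are independent, so $f_\tau$ errs at $x_\sigma$ with probability $\E_Q\alpha_{ij}(Z)$. By \eqref{eq:star}, this is less than $1/(ks^{2k})$ once $y$ is large enough. There are at most $ks^{2k}$ pairs $(\tau,\sigma)$, so with positive probability none of these unwanted errors occurs. We have then found a $k$-fold star of size $s$, a contradiction.
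\end{proof}

\end{document}
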